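# How many surrogate roles must be known to estimate a direct effect?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Gaussian semi-supervised regression model of Chen, Yan and Zhang (2026), the direct effect depends on which surrogates precede the outcome, and the data cannot reveal this. We suppose that the role of any one surrogate can be found by an audit, and ask how many of the $d$ surrogates must be audited. The joint law is treated as known. Error is normalized by the width of the classical extreme bounds and measured in the worst case over roles and over laws whose conditional surrogate covariance has condition number at most $K$. Let $q=(\sqrt K-1)/(\sqrt K+1)$. With $d^t$ audits and $1-1/k<t<1-1/(k+1)$, we show that the minimax error is asymptotically $q^k/2$, up to a factor that lies between $2/\pi$ and $1$ and tends to $1$ exponentially in $k$. A dimension-free number of audits gives any fixed accuracy when $K=1$, whereas consistency requires $d^{1-o(1)}$ audits for every $K>1$. The proof rests on a query lower bound for Forrelation-type products whose gap does not deteriorate with the length of the product.

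## 1 Introduction

Health records hold many variables related to an outcome that is expensive to ascertain. The date on which such a variable was recorded is usually available. Whether it arose before or after the outcome is harder to establish, and may require a review of clinical practice for that variable. When surrogates are numerous, their temporal roles become a costly resource, much like the labels themselves.

Chen, Yan and Zhang (2026), hereafter CYZ, show when this resource matters. Their estimator of the prediction parameter is the same under every assignment of roles, while their estimator of the direct effect can be biased by a wrong assignment. They treat the assignment as given. This leaves open how much of it one needs to know. Two lines of work bear on the question.

*Uncertain specifications.* Extreme bounds confine a regression coefficient over all choices of controls (Chamberlain and Leamer, 1976), and Maathuis, Kalisch and Bühlmann (2009) list the effects compatible with an observational law. These methods describe the ambiguity before any role is checked. Eberhardt, Glymour and Scheines (2005) count the experiments needed to remove all ambiguity from a causal graph. We want only one coefficient, to a given accuracy.

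*Query complexity.* Aaronson and Ambainis (2018) introduced Forrelation, the problem of evaluating an entry of a product of $j$ unknown sign matrices interlaced with Hadamard matrices. In dimension $M$, order $M^{1-1/j}$ queries suffice (Bravyi et al., 2021). Building on Tal (2020), Bansal and Sinha (2021) and Sherstov, Storozhenko and Wu (2023) proved this exponent optimal, for Hadamard and random orthogonal matrices respectively. Their hard instances separate values that differ by only $2^{-\Theta(j)}$.

We connect these subjects. If the surrogates are uncorrelated given the covariates, the direct effect is additive over surrogates and a small random audit estimates it. Any fixed amount of collinearity changes the worst case: the attainable error is then governed by the thresholds $d^{1/2},d^{2/3},d^{3/4},\ldots$ for the number of audits. Identifying the error between thresholds requires a stronger lower bound than those just cited. We prove one with the optimal exponent in which the two values to be separated approach $+1$ and $-1$.

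## 2 Semi-supervised linear regression with audited surrogates

Let $(X,S,Y)\in\mathbb R^p\times\mathbb R^d\times\mathbb R$ be centered Gaussian with positive definite covariance. There are $n$ labeled copies of $(X,S,Y)$ and $m$ unlabeled copies of $(X,S)$. Let $A\subseteq\{1,\ldots,d\}$ index the pre-outcome surrogates. The model of CYZ is

$$
S_A=\alpha^\top X+\varepsilon_1,\qquad Y=\beta_1^\top X+\beta_2^\top S_A+\varepsilon_2,\qquad S_{A^c}=\gamma_1^\top X+\gamma_2^\top S_A+\gamma_3Y+\varepsilon_3 .
$$

By successive conditioning, every such Gaussian law has this form, with independent errors, for every $A$. The data therefore say nothing about $A$.

The target $\beta(A)$ is the first coordinate of the direct effect $\beta_1$. Any other contrast reduces to it by a linear change of $X$. Let $\theta\in\mathbb R$ and $a\in\mathbb R^d$ be the coefficients of $X_1$ in the regressions of $Y$ and $S$ on $X$. Put $\Sigma=\operatorname{var}(S\mid X)$ and $c=\operatorname{cov}(S,Y\mid X)$. The omitted-variable formula gives

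$$
\beta(A)=\theta-a_A^\top\Sigma_{AA}^{-1}c_A. \tag{2.1}
$$

All $2^d$ values lie in the extreme-bounds interval, whose length is

$$
\Delta=(a^\top\Sigma^{-1}a)^{1/2}(c^\top\Sigma^{-1}c)^{1/2}.
$$

Here $c^\top\Sigma^{-1}c=\operatorname{var}(Y\mid X)-\operatorname{var}(Y\mid X,S)$ is the quantity that governs the efficiency gain for prediction in CYZ.

An *audit* of surrogate $i$ reveals whether $i\in A$. A *strategy* performs at most $T$ audits and returns an estimate $\tilde\beta$. It may be adaptive and randomized, and it may use both the data and the true joint law.

Let $\mathcal P_d(K)$ contain the laws with $\Delta>0$ and $\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)\le K$. Rescaling a surrogate changes neither $\beta(A)$ nor $\Delta$, so the most favorable units may be used. We study

$$
\mathcal E_d(T,K)=\sup_{P\in\mathcal P_d(K)}\ \inf_{\text{strategies}}\ \max_A\ \frac{[E\{\tilde\beta-\beta(A)\}^2]^{1/2}}{\Delta}.
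$$

Without audits, the midpoint of the extreme bounds guarantees the value $1/2$.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $e_i$ is a coordinate vector, and logarithms are natural. We write

$$
q=\frac{\sqrt K-1}{\sqrt K+1},\qquad \rho_2=\frac2\pi,\qquad \rho_j=(1-4^{-j/3})^{1/2}\quad(j\ge3).
$$

## 3 Sequential Audit Algorithm

Rescale all surrogates by a common factor so that the spectrum of $\Sigma$ lies in $[(1-q)^2,(1+q)^2]$. Then $\Sigma=(1+q^2)I+2qC$ for a symmetric $C$ with $\|C\|\le1$; take $C=0$ if $q=0$. The Halmos dilation

$$
J=\begin{pmatrix}C&(I-C^2)^{1/2}\\ (I-C^2)^{1/2}&-C\end{pmatrix}
$$

is symmetric and orthogonal. Let $\Gamma$ consist of the first $d$ columns of $I+qJ$, so that $\Gamma^\top\Gamma=\Sigma$. Set $u=\Gamma\Sigma^{-1}a$ and $v=\Gamma\Sigma^{-1}c$, which gives $\|u\|\|v\|=\Delta$.

Encode the roles by $z\in\{\pm1\}^{2d}$, with $z_i=1$ exactly when $i\in A$. The last $d$ signs are known to be $-1$. Write $Z=\operatorname{diag}(z)$.

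The algorithm estimates a polynomial of degree $k$ in $Z$ that approximates $\beta(A)$. Each multiplication by $Z$ is replaced by an importance-sampled version, following the idea of Bravyi et al. (2021).

**Algorithm 1.** Sequential audit.

*Input:* $\theta,u,v,J,q$ and positive integers $k,L$.

*Step* 1. Set $x_0=v$.

*Step* 2. For $i=1,\ldots,k$, draw $L$ independent indices $t_1,\ldots,t_L$, choosing $t$ with probability $x_{i-1,t}^2/\|x_{i-1}\|^2$. Audit those that are at most $d$, and set

$$
y_i=\frac{\|x_{i-1}\|^2}{L}\sum_{s=1}^L\frac{z_{t_s}}{x_{i-1,t_s}}e_{t_s},\qquad x_i=Jy_i .
$$

If $x_{i-1}=0$, set $y_i=x_i=0$.

*Step* 3. Set $\omega_i=(1-q^2)(-q)^{i-1}$ for $i<k$, and $\omega_k=(-q)^{k-1}$.

*Output:* $\tilde\beta=\theta-\frac12u^\top\big(v+qJv+\sum_{i=1}^k\omega_iy_i\big)$.

## 4 Theory

### 4.1 Upper and lower bounds

The first result bounds the error of the algorithm.

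**Theorem 1.** For every law in $\mathcal P_d(K)$ and every $A$, Algorithm 1 uses at most $kL$ audits and satisfies

$$
[E\{\tilde\beta-\beta(A)\}^2]^{1/2}\le\Delta\left[\frac{q^k}{2}+\left\{\frac kL\Big(1+\frac{2d}{L}\Big)^{k-1}\right\}^{1/2}\right]. \tag{4.1}
$$

For fixed $k$, the second term vanishes when $L/d^{1-1/k}\to\infty$. The next theorem shows that no strategy improves much on the first term until its budget approaches $d^{1-1/(k+1)}$.

**Theorem 2.** There is an absolute constant $d_0$ such that the following holds for all $d\ge d_0$, $K>1$ and integers $k\ge1$ with $k+1\le\frac12\log d$. If $T\le d^{1-1/(k+1)}/(\log d)^{74}$, then

$$
\mathcal E_d(T,K)\ge\Big(\rho_{k+1}-\frac1{\log d}\Big)\frac{q^k}{2}.
$$

**Corollary 1.** Fix $K>1$ and let $d\to\infty$, with $1\le T\le d$.

(i) If $T=\lfloor d^t\rfloor$ with fixed $t$ and $1-1/k<t<1-1/(k+1)$, then

$$
\rho_{k+1}\frac{q^k}{2}\le\liminf\mathcal E_d(T,K)\le\limsup\mathcal E_d(T,K)\le\frac{q^k}{2}.
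$$

(ii) $\mathcal E_d(T,K)\to0$ if and only if $\log T/\log d\to1$.

(iii) For each fixed $\delta>0$ and all large $d$, the bound $\mathcal E_d(T,K)\le d^{-\delta}$ requires $T\ge d/(\log d)^{75}$.

**Remark 1 (The effect of collinearity).** We compare the two cases.

*Uncorrelated surrogates.* If $K=1$, Theorem 1 with $k=1$ gives $\mathcal E_d(T,1)\le T^{-1/2}$ in every dimension.

*Correlated surrogates.* If $K>1$, even $d^{0.99}$ audits leave a worst-case error bounded away from zero. The limiting error provably jumps at $t=1-1/(k+1)$ whenever $q<\rho_{k+1}$. This holds for every $k$ if $K\le20$, and for all large $k$ for any fixed $K$. Further labeled or unlabeled observations cannot help, because Theorem 2 already grants the strategy the joint law.

Theorem 2 comes from a result about decision trees. For sign vectors $z_1,\ldots,z_j\in\{\pm1\}^M$, write $Z_i=\operatorname{diag}(z_i)$ and

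$$
\Phi(z)=u_0^\top Z_jU_{j-1}Z_{j-1}\cdots U_1Z_1v_0, \tag{4.2}
$$

where $u_0,v_0$ are unit vectors and the $U_i$ are orthogonal. Thus $|\Phi|\le1$.

**Theorem 3.** Let $M$ be a sufficiently large power of two and let $2\le j\le\log M$. There exist a product (4.2) and a distribution $\mu$ on $\{\pm1\}^{jM}$ such that $E_\mu\Phi\ge\rho_j$ and

$$
|E_\mu f-E_{\rm unif}f|\le(\log M)^{-2}
$$

for every decision tree $f$ with values in $[-1,1]$ and depth at most $M^{1-1/j}/(\log M)^{72}$. For $j\ge3$, $\mu$ is the uniform distribution on $\{z:\Phi(z)\ge\rho_j\}$.

**Remark 2 (Comparison with earlier lower bounds).** The case $j=2$ is known (Aaronson and Ambainis, 2018). For $j\ge3$, the constructions cited in Section 1 draw a new Gaussian vector for each link of the product and lose a constant factor at each link. In our problem they would give a bound of order $(c_1q)^k$ with an absolute $c_1<1$, which has the wrong exponential rate. We keep their Fourier-growth method, but condition the uniform distribution on the value of $\Phi$ and compute its Fourier coefficients with spherical harmonics.

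This has a consequence outside statistics. The quantum algorithm of Aaronson and Ambainis applies to any product (4.2), makes $\lceil j/2\rceil$ queries, and accepts with probability $(1+\Phi)/2$. For $j\ge3$ it distinguishes $\Phi\ge\rho_j$ from $\Phi\le-\rho_j$ with error below $0.07$. Negating $z_1$ negates $\Phi$, so by Theorem 3 a bounded-error randomized algorithm needs more than $M^{1-1/j}/(\log M)^{72}$ queries for the same task. To our knowledge, earlier proofs of this exponent needed $2^{\Theta(j)}$ quantum queries to reach bounded error. Our matrices are random, and we make no claim about Hadamard matrices when $j\ge3$.

### 4.2 The impact of random surrogate misclassification

An alternative to auditing a few surrogates exactly is to classify all of them imperfectly. Let $A'$ be obtained from $A$ by reversing each role independently with probability $\eta$.

**Theorem 4.** For every law in $\mathcal P_d(K)$ and every $A$,

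$$
[E\{\beta(A')-\beta(A)\}^2]^{1/2}\le\Delta\min\{1,(\eta K)^{1/2}\}.
$$

If $d\ge K$, some law in $\mathcal P_d(K)$ and some $A$ attain at least one third of this bound.

For fixed $K$, a vanishing misclassification rate is therefore enough in any dimension, even if the number of wrong roles diverges.

### 4.3 Extension to estimated moments

Impute each missing outcome by labeled least squares on $(X,S)$. From the completed sample, compute the least-squares analogues of $\theta,a,c,\Sigma$, and hence $\widehat\Delta$, the condition number $\widehat K$ and $\widehat q$. Let $\widehat\beta(A)$ be the surrogate-assisted EM estimator of CYZ that uses all the true roles.

**Theorem 5.** Suppose the labeled Gram matrix of $(X,S,Y)$ is nonsingular, and run Algorithm 1 on the estimated quantities. Conditionally on the data, (4.1) holds for every $A$ with $\widehat\beta(A),\widehat\Delta,\widehat q$ in place of $\beta(A),\Delta,q$. No distributional assumption is needed.

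This bound can be computed before any audit is made.

## 5 Numerical Illustration

The table evaluates the limiting bounds of Corollary 1(i) to three decimals. It is not a simulation.

| Exponent $t$ | $K=4$ | $K=9$ |
|---|---|---|
| $(0,1/2)$ | 0.106–0.167 | 0.159–0.250 |
| $(1/2,2/3)$ | 0.048–0.056 | 0.108–0.125 |
| $(2/3,3/4)$ | 0.017–0.019 | 0.057–0.063 |

## 6 Discussion

The prediction parameter needs no knowledge of temporal roles. In the worst case over any fixed level of collinearity $K>1$, consistent estimation of the direct effect needs $d^{1-o(1)}$ of them.

Three limitations remain. First, we have not removed the factor $\rho_{k+1}$ between the bounds. Second, the logarithmic power in Theorem 2 is not optimized, so that theorem is informative only asymptotically. Third, the lower bound concerns worst-case Gaussian laws. Structured covariances may need far fewer audits, and non-Gaussian errors can reveal causal order from the data (Shimizu et al., 2006).

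# Supplementary Material

## S1 Auxiliary lemmas

**Lemma S1.** In the notation of Section 3, let $R=2\Gamma_A\Sigma_{AA}^{-1}\Gamma_A^\top-I$, where $\Gamma_A$ contains the columns indexed by $A$. Then $R$ is orthogonal, and

$$
\beta(A)=\theta-\tfrac12u^\top(I+R)v,\qquad R(I+qJZ)=Z+qJ. \tag{S1}
$$

In particular, all values of $\beta(A)$ lie in an interval of length $\Delta$.

*Proof.* The matrix $R$ is the reflection in the column space of $\Gamma_A$. The first identity follows from (2.1), $\Gamma^\top u=a$ and $\Gamma^\top v=c$.

That column space is $\{(I+qJ)x:Zx=x\}$. If $Zy=-y$, then $(I-qJ)y$ is orthogonal to it, because $(I+qJ)(I-qJ)=(1-q^2)I$. Hence $R(I+qJ)x=(I+qJ)x$ and $R(I-qJ)y=-(I-qJ)y$. This is the second identity on each eigenspace of $Z$. ∎

The next lemma realizes any product (4.2) as a direct effect. Placing a product of unitaries inside a matrix inverse is an idea used by Harrow, Hassidim and Lloyd (2009), and Montanaro and Shao (2024) use such embeddings with Forrelation. In those works the matrix entries are queried. Here the matrix is known and a principal submatrix is hidden.

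**Lemma S2.** Let $K>1$ and $2jM\le d$, and fix a product (4.2). There are a law in $\mathcal P_d(K)$ with $\theta=0$ and $\Delta=1$, and sets $A(z)$, such that

$$
\beta\{A(z)\}=\tfrac12q^{j-1}\Phi(z).
$$

The role of each surrogate depends on at most one coordinate of $z$.

*Proof.* Assume $d=2jM$. Any further surrogates can be independent standard normal and always post-outcome. Split the surrogates into $j$ blocks of size $2M$, and give block $i$ the role signs $(z_i,-z_i)$. Let $Z$ be the resulting $d\times d$ sign matrix, and let $A=A(z)$ index its positive entries.

For $x\in\mathbb R^M$, let $x_{(i)}^\pm$ equal $(x,\pm x)/\sqrt2$ on block $i$ and zero elsewhere. Then $Zx_{(i)}^-=(Z_ix)_{(i)}^+$. Define a symmetric matrix $Q$ by

$$
Qx_{(i)}^-=q(U_ix)_{(i+1)}^+,\qquad Qx_{(i+1)}^+=q(U_i^\top x)_{(i)}^-\qquad(i<j),
$$

and $Qx_{(1)}^+=Qx_{(j)}^-=0$. Since $\|Q\|\le q$, the matrix $\Sigma=(I+Q)(I-Q)^{-1}$ is positive definite with condition number at most $K$.

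Take $c=(v_0)_{(1)}^+$ and $a=(-1)^j(u_0)_{(j)}^-$. These are orthogonal unit vectors in the kernel of $Q$, so $\Delta=1$. They are realized by $S=aX_1+V$ and $Y=c^\top V+\varepsilon$, where $X\sim N(0,I_p)$, $V\sim N(0,\Sigma)$ and $\varepsilon\sim N(0,1)$ are independent.

Put

$$
y=\sum_{i=1}^j(-q)^{i-1}(Z_iU_{i-1}\cdots U_1Z_1v_0)_{(i)}^- .
$$

Telescoping gives $(Z+Q)y=c$. The vector $h=(I+Z)y/2$ is supported on $A$ and satisfies $2h=c+(I-Q)y$. Therefore

$$
2\Sigma h=c+(I+Q)y=2c+(I-Z)y.
$$

Restricting to $A$ shows that $h_A=\Sigma_{AA}^{-1}c_A$. By (2.1), $\beta(A)=-a^\top h=-a^\top y/2=q^{j-1}\Phi(z)/2$. ∎

We also use two published results. For a function $f$ on a Boolean cube, write $\hat f(B)=E_{\rm unif}\{f(z)\prod_{i\in B}z_i\}$.

**Lemma S3** (Sherstov, Storozhenko and Wu, 2023). There is an absolute constant $c_0$ such that every $\{0,1\}$-valued decision tree of depth at most $T$ on $\nu$ variables satisfies, for $s\ge1$,

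$$
\sum_{|B|=s}|\hat f(B)|\le c_0^s\Big\{\binom Ts(1+\log\nu)^{s-1}\Big\}^{1/2}.
$$

**Lemma S4** (Bakry–Émery hypercontractivity; Bakry, Gentil and Ledoux, 2014, Chapter 5). Consider a compact connected Riemannian manifold with Ricci curvature at least $\kappa>0$ and normalized volume. Its heat semigroup satisfies $\|P_tF\|_r\le\|F\|_2$ whenever $1\le r-1\le e^{2\kappa t}$. In particular, a Laplace eigenfunction with eigenvalue $-\lambda$ satisfies $\|F\|_r\le(r-1)^{\lambda/(2\kappa)}\|F\|_2$ for $r\ge2$.

## S2 Proofs of the main theorems

**Proof of Theorem 1.** Iterating (S1) gives

$$
R=\sum_{i=0}^{k-1}(Z+qJ)(-qJZ)^i+R(-qJZ)^k
=qJ+\sum_{i=1}^k\omega_iZ(JZ)^{i-1}+R(-qJZ)^k .
$$

The remainder has norm $q^k$. Since $Ey_i=Z(JZ)^{i-1}v$, the absolute bias is at most $\Delta q^k/2$.

Given the earlier rounds, $y_i-Zx_{i-1}$ has mean zero and covariance at most $\|x_{i-1}\|^2I/L$. Taking traces yields $E\|x_i\|^2\le(1+2d/L)^i\|v\|^2$. The vector $y_i-Ey_i$ is a sum of $i$ such martingale differences, each multiplied by a fixed orthogonal matrix. Hence

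$$
\operatorname{var}(u^\top y_i)\le\Delta^2\frac kL\Big(1+\frac{2d}L\Big)^{k-1}.
$$

Finally, $\sum_i|\omega_i|=(1+q)(1-q^{k-1})+q^{k-1}\le2$. Minkowski's inequality gives (4.1). ∎

We prove Theorem 3 before Theorem 2, which depends on it.

**Proof of Theorem 3.** Set $r=\log M$, $\Lambda=r^{36}$ and $T=\lfloor M^{1-1/j}/\Lambda^2\rfloor$. All estimates for large $M$ are uniform in $j\le r$.

*Step 1. Reduce to Fourier coefficients.* Put $w_0=1$ and $w_s=(C_0Tr/s)^{s/2}$, where the absolute constant $C_0\ge1$ is chosen so that $w_s$ dominates the bound of Lemma S3 with $\nu=jM$. For $g\ge0$ on the cube, define

$$
W(g)=\sum_{s=0}^Tw_s\max_{|B|=s}\big|\hat g(B)-1\{B=\emptyset\}\big| .
$$

A tree $f$ of depth at most $T$ with values in $[-1,1]$ has degree at most $T$ and equals $-1+\int_{-1}^11\{f>t\}\,dt$. Parseval's identity and Lemma S3 give $|E_{\rm unif}(fg)-E_{\rm unif}f|\le2W(g)$. Also $|E_{\rm unif}g-1|\le W(g)$.

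Thus, if $W(g)<1$, the distribution $\mu$ proportional to $g$ exists and satisfies $|E_\mu f-E_{\rm unif}f|\le3W(g)$. It suffices to find a suitable $g$ with $W(g)=O(r^{-3})$. Below, $B_i$ denotes the part of $B$ in block $i$.

*Step 2. The case $j=2$.* We include the known argument, with the moment bound of Tal (2020). Let $U_1$ be the orthogonal Hadamard matrix and $u_0=v_0=M^{-1/2}(1,\ldots,1)^\top$. For $x\sim N(0,I_M)$, let $\mu$ be the law of $z_1=\operatorname{sign}(x)$ and $z_2=\operatorname{sign}(U_1x)$, and let $g$ be its density. The arcsine formula gives $E_\mu\Phi=(2/\pi)\sqrt M\arcsin(M^{-1/2})\ge2/\pi$.

Let $1\le|B|=s\le T$. The standard Gaussian vectors $x_{B_1}$ and $(U_1x)_{B_2}$ have cross-covariance of norm at most $s/\sqrt M\le1$. One of the two corresponding sign products has no Hermite component of degree below $s/2$. Mehler's formula gives $|\hat g(B)|\le(s/\sqrt M)^{s/2}$. Therefore $W(g)\le\sum_{s\ge1}(C_0r/\Lambda^2)^{s/2}=O(r^{-3})$.

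*Step 3. Expand in spherical harmonics.* From now on $j\ge3$. Draw $U_0,\ldots,U_j$ independently from Haar measure on $SO(M)$, and set $v_0=U_0e_1$ and $u_0=U_j^\top e_1$. In Steps 3–5, $E$ and $\|\cdot\|_r$ refer to these matrices.

For fixed $z$, the variable $\Phi(z)$ has the law $\sigma$ of one coordinate of a uniform unit vector. Define

$$
\psi(t)=\frac{1\{t\ge\rho_j\}}{\sigma[\rho_j,1]},\qquad g(z)=\psi\{\Phi(z)\}.
$$

The distribution proportional to $g$ is the one in the theorem. We show that $EW(g)=O(r^{-3})$.

We use standard facts about spherical harmonics (Dai and Xu, 2013, Chapter 1). Let $\pi_l$ be the orthogonal representation of $O(M)$ on the real harmonics of degree $l$. It is irreducible on $SO(M)$, and its dimension for $l\ge1$ is

$$
D_l=b(l)+b(l-1),\qquad\text{where } b(t)=\prod_{i=1}^{M-2}\Big(1+\frac ti\Big).
$$

For integer $t\ge0$, $b(t)=\binom{M-2+t}{t}$. Let $G_l$ be the Gegenbauer polynomial with $G_l(1)=1$, and let $\zeta_l$ be the unit zonal harmonic at $e_1$. Then $|G_l|\le1$ on $[-1,1]$, the functions $D_l^{1/2}G_l$ form an orthonormal basis of $L^2(\sigma)$, and $G_l(e_1^\top Oe_1)=\langle\zeta_l,\pi_l(O)\zeta_l\rangle$.

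The density of $\sigma$ on $[0,1]$ is at least $\frac12t(1-t^2)^{(M-3)/2}$. Hence $\sigma[\rho_j,1]\ge2^{-jM/3}/(2M)$. Writing $\psi=\sum_l\lambda_lD_lG_l$, we obtain

$$
\lambda_0=1,\qquad|\lambda_l|\le1,\qquad\sum_l\lambda_l^2D_l=\frac1{\sigma[\rho_j,1]}\le2M\,2^{jM/3}. \tag{S2}
$$

The average of $\pi_l(Z_i)\prod_{t\in B_i}z_{it}$ over $z_i$ is an orthogonal projection $\Pi_{B_i}$. Its range consists of the harmonics of degree $l$ that are odd in each coordinate in $B_i$ and even in the others.

This range is zero unless $t_i=(l-|B_i|)/2$ is a nonnegative integer. In that case the homogeneous polynomials of degree $l$ with this parity have dimension $\binom{M-1+t_i}{t_i}$. Removing the multiples of $\|x\|^2$ leaves $\operatorname{rank}\Pi_{B_i}=b(t_i)$.

It follows that $\hat g(B)=\sum_l\xi_l(B)$ in $L^2$, where $\xi_0(B)=1\{B=\emptyset\}$ and

$$
\xi_l(B)=\lambda_lD_l\big\langle\zeta_l,\pi_l(U_j)\Pi_{B_j}\pi_l(U_{j-1})\cdots\Pi_{B_1}\pi_l(U_0)\zeta_l\big\rangle .
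$$

By irreducibility, $\pi_l(U)x$ has second-moment matrix $\|x\|^2I/D_l$ for Haar $U$. Applying this to each matrix in turn gives the exact formula

$$
E\xi_l(B)^2=\lambda_l^2D_l\prod_{i=1}^j\frac{\operatorname{rank}\Pi_{B_i}}{D_l}. \tag{S3}
$$

Give $SO(M)$ the bi-invariant metric in which the generators $e_se_t^\top-e_te_s^\top$, $s<t$, are orthonormal. Its Ricci curvature is $(M-2)/2$, and matrix coefficients of $\pi_l$ have Laplace eigenvalue $-l(l+M-2)$. Thus $\xi_l(B)$ is an eigenfunction on $SO(M)^{j+1}$ with eigenvalue $-(j+1)l(l+M-2)$. Terms with different $l$ are orthogonal, and Lemma S4 gives

$$
\|\xi_l(B)\|_r\le r^{2jl}\|\xi_l(B)\|_2\qquad\text{for }l\le(M-2)/2. \tag{S4}
$$

Klartag and Regev (2011) combine spherical harmonics with hypercontractivity in a similar spirit for a communication problem.

*Step 4. Control the low degrees.* Let $l_0=M/\Lambda$, $1\le l\le l_0$ and $s=|B|$. The term $\xi_l(B)$ vanishes unless $s\le jl$. We have $D_l\ge(M/l)^l$, and for integers $1\le t\le l$,

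$$
b(t)\le(2eM/t)^t\le e^{2l}(M/l)^t.
$$

The last bound also covers $b(0)=1$. Since $\sum_it_i=(jl-s)/2$, formula (S3) yields

$$
E\xi_l(B)^2\le e^{2jl}(l/M)^{(j-1)l-(jl-s)/2}.
$$

The exponent of $l/M$ equals $(1-1/j)s+(1/2-1/j)(jl-s)$. Because $j\ge3$ and $l/M\le1/\Lambda$,

$$
\|\xi_l(B)\|_2\le e^{jl}(l/M)^{(1-1/j)s/2}\Lambda^{-(jl-s)/12}. \tag{S5}
$$

The choice of $T$ gives, for $s\ge1$ and large $M$,

$$
w_s(l/M)^{(1-1/j)s/2}\le\Big(\frac{C_0rl}{s\Lambda^2}\Big)^{s/2}\le e^l\Lambda^{-s/12}. \tag{S6}
$$

The outer inequality also holds for $s=0$.

There are at most $M^{2s}$ sets of size $s$, so $E\max_{|B|=s}|\xi_l(B)|\le e^{2s}\max_{|B|=s}\|\xi_l(B)\|_r$. Combining this with (S4)–(S6),

$$
w_sE\max_{|B|=s}|\xi_l(B)|\le(e^4r^2\Lambda^{-1/12})^{jl}=(e^4/r)^{jl}.
$$

The low degrees therefore contribute at most $\sum_{l\ge1}(jl+1)(e^4/r)^{jl}=O(r^{-3})$ to $EW(g)$.

*Step 5. Control the high degrees.* Write $M'=M-2$ and $x=l/M'$. Let $\delta_l\le1$ be the largest possible value of $\operatorname{rank}\Pi_{B_i}/D_l$, so that $\delta_l\le b(l/2)/b(l)$. Define

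$$
H(x)=\int_0^1\log(1+x/y)\,dy=\log(1+x)+x\log(1+1/x).
$$

The function $y\mapsto\log\{(y+l)/(y+l/2)\}$ is decreasing and takes values in $[0,\log2]$. Comparing sums with integrals gives

$$
\delta_l\le2e^{-M'\{H(x)-H(x/2)\}},\qquad D_l\le2b(l)\le2e^{M'H(x)}. \tag{S7}
$$

Suppose first that $x\le1/4$. On this range,

$$
\frac{xH'(x)}{H(x)}\ge\frac{\log5}{1+\log5}>\frac35,
$$

so $H(x/2)\le2^{-3/5}H(x)$. Moreover $H(x)\ge x$ and $2-3\cdot2^{-3/5}>1/50$. By (S3) and (S7),

$$
E\xi_l(B)^2\le D_l\delta_l^3\le16e^{-M'\{2H(x)-3H(x/2)\}}\le16e^{-l/50}.
$$

Now suppose that $x>1/4$. The integral formula shows that $H(x)-H(x/2)$ is increasing. We have $H(1/4)-H(1/8)>0.233$, while $(\log2)/3<0.2311$. Thus $\delta_l\le2^{-M/3}e^{-M/1000}$ for large $M$. By (S2) and (S3),

$$
\sum_{l>M'/4}E\xi_l(B)^2\le2Me^{-jM/1000}.
$$

Orthogonality now gives $\|\sum_{l>l_0}\xi_l(B)\|_2\le e^{-l_0/200}$ for every $B$ and large $M$. There are at most $M^{2T}$ sets with $|B|\le T$, and each weight is at most $M^T$. Since $T\le l_0/\Lambda$, the high degrees contribute at most $M^{3T}e^{-l_0/200}\le e^{-l_0/400}$ to $EW(g)$.

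Hence $EW(g)=O(r^{-3})$. Choose matrices with $W(g)\le EW(g)$ and apply Step 1. ∎

**Proof of Theorem 2.** Let $j=k+1$, and let $M$ be the largest power of two with $2jM\le d$. Then $M\ge d/(2\log d)$. For large $d$ we have $j\le\log M$, $T\le M^{1-1/j}/(\log M)^{72}$ and $(\log M)^{-2}\le1/\log d$. Apply Lemma S2 to the product supplied by Theorem 3.

Given a strategy, let $f$ be $2q^{-k}\tilde\beta$ truncated to $[-1,1]$. Truncation does not increase its distance from $\Phi$. The law of the data does not depend on $z$. Conditionally on the data and the strategy's randomization, $f$ is a decision tree in $z$ of depth at most $T$.

Let $\mu^-$ be the image of $\mu$ under $z_1\mapsto-z_1$. This map preserves the uniform distribution and tree depth, and it negates $\Phi$. Theorem 3 therefore gives

$$
E_\mu(\Phi-f)+E_{\mu^-}(f-\Phi)\ge2\rho_j-\frac2{\log d}.
$$

Hence some $z$ has $E|f-\Phi(z)|\ge\rho_j-1/\log d$. Multiply by $q^k/2$ and recall that $\Delta=1$. ∎

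**Proof of Corollary 1.** Part (i) follows from Theorem 1 with $L=\lfloor T/k\rfloor$ and from Theorem 2. Part (ii) follows from (i), because $\mathcal E_d$ is nonincreasing in $T$.

For (iii), take $k=\lfloor\epsilon\log d\rfloor$, where $0<\epsilon\le1/4$ and $\epsilon\log(1/q)\le\delta/2$. For large $d$, $d^{1/(k+1)}\le e^{1/\epsilon}\le\log d$. If $T<d/(\log d)^{75}$, Theorem 2 gives $\mathcal E_d(T,K)\ge d^{-\delta/2}/4>d^{-\delta}$. ∎

**Proof of Theorem 4.** Let $Z'$ and $R'$ correspond to $A'$. Subtracting the two instances of (S1) gives

$$
R-R'=(I-qR'J)(Z-Z')(I+qJZ)^{-1}.
$$

The vector $x=(I+qJZ)^{-1}v$ is nonrandom and has norm at most $\|v\|/(1-q)$. Also $E\|(Z-Z')x\|^2\le4\eta\|x\|^2$. Therefore

$$
E\{\beta(A')-\beta(A)\}^2\le\eta\Delta^2\Big(\frac{1+q}{1-q}\Big)^2=\eta K\Delta^2.
$$

The bound $\Delta^2$ follows from Lemma S1.

For sharpness, use $s=\lceil K\rceil$ active surrogates and let the rest be independent standard normal. On the active coordinates take $\Sigma=I+(K-1)\mathbf 1\mathbf 1^\top/s$ and $a=c=(K/s)^{1/2}\mathbf 1$, so that $\Delta=1$. Let $A=\emptyset$.

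Since $a=c$, the quantity $\theta-\beta(A')$ is nondecreasing in $A'$. For a single active surrogate it equals $K/(s+K-1)\ge1/2$. Some active role is reversed with probability at least $1-e^{-\eta K}\ge(1-e^{-1})\min(1,\eta K)$. The claim follows because $\frac12(1-e^{-1})^{1/2}>\frac13$. ∎

**Proof of Theorem 5.** The proof of Theorem 4 in CYZ shows that their E-step imputes the labeled least-squares prediction from $(X,S)$, whatever the partition. Their M-step regresses the completed outcome on $(X,S_A)$. By the Frisch–Waugh–Lovell theorem, $\widehat\beta(A)$ satisfies (2.1) with sample quantities. The proof of Theorem 1 uses only that identity and positive definiteness of $\Sigma$, so it applies conditionally on the data. ∎
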